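\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Qrb}{\mathbb{Q}}
\newcommand{\db}{\bar{\mathsf{d}}}
\newcommand{\dd}{\mathtt{d}}
\newcommand{\RI}{\mathtt{R}_{\mathrm{I}_1}}
\newcommand{\RII}{\mathtt{R}_{\mathrm{I}_2}}
\newcommand{\RIIc}{\underline{\mathtt{R}}_{\mathrm{I}_2}}
\newcommand{\RO}{\mathtt{R}_{\mathrm{O}_1}}

\begin{document}

\title{Subjective Distortion: Short Proofs of the Inner and Outer Bounds for Discrete Sources and Bounded Distortion}
\author{Claude}
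\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the cost of a representation symbol depends on the symbol before it, the classical rate-distortion formula no longer applies. Abin, Gohari and Eckford bounded the resulting tradeoff from both sides, obtaining achievability from Han's information-spectrum formula. We prove their bounds from first principles, for a discrete i.i.d.\ source of finite entropy and a bounded distortion function. Achievability follows from a symmetry argument and the weak law of large numbers, applied to a Markov test channel that is periodically reset. This also covers non-ergodic kernels, which their statement allows but their argument omits. The outer bound follows by sampling a code at a random time. At the left endpoint of its range it requires a finite reproduction alphabet, and an example shows that it can fail there otherwise.
\end{abstract}

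\section{Introduction}

Consider a furnace that must follow a changing demand for heat. Running it for an hour is cheap if it is already hot, and expensive if it was shut down the hour before. Or consider a receiver that follows activity across several frequency bands and loses time whenever it retunes. In each case the price of a decision is set partly by the previous one. How many bits about the environment are needed to keep the average price low?

Abin, Gohari and Eckford \cite{AGE} posed this question as a rate-distortion problem with \emph{subjective distortion}, motivated by subjective information in biology \cite{Barker}. Their main results are an achievable rate for every stationary Markov test channel \cite[Thm.~2]{AGE} and an outer bound, which yields a two-sided estimate of the rate-distortion function \cite[Thm.~3]{AGE}. Their achievability proof is brief because it invokes Han's general formula \cite[Thm.~5.5.1]{Han}. It then replaces the spectral information rate in that formula by the mutual information rate. That step requires an ergodic theorem, and it can fail for reducible kernels (Example~\ref{ex:reducible}). For finite alphabets one could instead invoke Shannon's coding theorem for distortion measures on blocks of letters \cite{Shannon}. Either way, the construction of the code remains inside the cited theorem.

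The tools we use have a long history. Random coding with a change of measure goes back to \cite{Shannon}, and sharper one-shot bounds than ours appear in \cite{KV} and \cite[Ch.~25]{PW}. Elkayam and Feder \cite{EF20,EF26} analyze random codes through the rank of a word's distortion; our Lemma~\ref{lem} is a coarse form of that idea, and we claim no novelty for the inequality. Cutting a process into independent blocks is a standard device \cite{Gray}, as is the random time index in the converse \cite{CT}. Optimizing over a stationary joint law in place of a kernel is borrowed from Markov control \cite{SRM,BM}.

Our contribution is a proof of both results of \cite{AGE} that uses no coding theorem, ergodic theorem or time-sharing construction. We assume a discrete i.i.d.\ source of finite entropy and a bounded distortion function, and, at the left endpoint of the outer bound, a finite reproduction alphabet. The main step is to let the test channel ignore both the source and its own past at every $k$th symbol. This one change removes the initial condition, makes the blocks independent, and frees the small amount of rate that random coding needs. The only probabilistic limit theorem required is then the weak law for i.i.d.\ variables.

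Section~\ref{sec:setup} fixes the model. Section~\ref{sec:ach} proves achievability and the convexity of the inner bound. Section~\ref{sec:outer} treats the outer bounds, and Section~\ref{sec:ex} gives two examples.

\section{Problem Setup}
\label{sec:setup}

The alphabets $\mathcal X$ and $\mathcal Y$ are finite or countable, and logarithms are to base $2$. The source $X_1,X_2,\dots$ is i.i.d.\ with law $p_X$ and $H(X)<\infty$. Given a bounded function $d:\mathcal X\times\mathcal Y\times\mathcal Y\to\mathbb R$ and a fixed $y_0\in\mathcal Y$, write
\[
\db(x^n,y^n)=\frac1n\sum_{i=1}^n d(x_i,y_i,y_{i-1}),\qquad \Delta=\sup d-\inf d .
\]

\begin{definition}
A code of length $n$ and rate $R$ maps $X^n$ to one of $2^{\lfloor nR\rfloor}$ messages, and the message to a word $Y^n\in\mathcal Y^n$. The pair $(R,D)$ is \emph{achievable} if some sequence of rate-$R$ codes satisfies
\begin{equation}
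\limsup_{n\to\infty}\E\,\db(X^n,Y^n)\le D. \label{eq:ach}
\end{equation}
The infimum of such rates is $R(D)$.
\end{definition}

An infimum over the empty set is $+\infty$ throughout.

\section{Achievability}
\label{sec:ach}

\subsection{Random coding via symmetry}

We first show that a large random codebook is rarely beaten by the output of a test channel. Nothing about the form of $\db$ is used here except its boundedness.

\begin{lemma}\label{lem}
Let $Y^n$ be the output of any channel with input $X^n$, and let
\[
\imath_n=\log\frac{p(Y^n|X^n)}{p(Y^n)} .
\]
For every integer $M\ge1$ and real $\gamma$, there are words $c_1,\dots,c_M\in\mathcal Y^n$ such that
\begin{multline*}
\E\min_m\db(X^n,c_m)\le \E\,\db(X^n,Y^n)\\
+\Delta\Bigl(\Prb[\imath_n>\gamma]+\frac{2^\gamma}{M+1}\Bigr).
\end{multline*}
\end{lemma}

\begin{proof}
Draw $C_1,\dots,C_M$ i.i.d.\ from the law of $Y^n$, independently of $(X^n,Y^n)$. Let $A$ be the event that $\db(X^n,Y^n)<\min_m\db(X^n,C_m)$, so that
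\begin{equation}
\min_m\db(X^n,C_m)\le\db(X^n,Y^n)+\Delta\mathbf 1_A. \label{eq:pointwise}
\end{equation}
Let $\Qrb$ be the law under which $X^n,Y^n,C_1,\dots,C_M$ keep their marginals but are all independent. Under $\Qrb$ the $M+1$ words play symmetric roles, and at most one is strictly best. Hence $\Qrb(A)\le1/(M+1)$. The true probability of an outcome is $2^{\imath_n}$ times its probability under $\Qrb$, so
\[
\Prb(A)\le\Prb[\imath_n>\gamma]+2^\gamma\,\Qrb(A).
\]
Take expectations in \eqref{eq:pointwise}, and fix a codebook that does at least as well as the average.
\end{proof}

\subsection{Achievability via a Markov chain with resets}

\begin{theorem}[{\cite[Thm.~2]{AGE}}]\label{thm:ach}
Let $\pi_{X,Y}$ be any stationary distribution of a kernel $p_X(x)W(y|x,\hat y)$ from $(\hat x,\hat y)$ to $(x,y)$, and let
\[
(\hat X,\hat Y,X,Y)\sim\pi_{X,Y}(\hat x,\hat y)\,p_X(x)\,W(y|x,\hat y).
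\]
If $\E\,d(X,Y,\hat Y)\le D$, then $(R,D)$ is achievable for
\[
R=I(X;Y|\hat Y).
\]
\end{theorem}

In \cite{AGE} the rate is written as $H(X)+H(Y|\hat Y)-H(X,Y|\hat X,\hat Y)$. Whenever that expression is defined it equals $I(X;Y|\hat Y)$, because its last entropy is $H(X)+H(Y|X,\hat Y)$.

\begin{proof}
Let $\pi$ be the common law of $\hat Y$ and $Y$, and put $V(y|\hat y)=\sum_xp_X(x)W(y|x,\hat y)$. Fix $k\ge2$ and call the times $1,k+1,2k+1,\dots$ \emph{resets}. At a reset, draw $Y_i\sim\pi$ independently of the source and of all earlier outputs. At any other time, draw $Y_i\sim W(\cdot|X_i,Y_{i-1})$.

Since $X_i$ is independent of $Y_{i-1}$, induction shows that every $Y_i$ has law $\pi$, and that $(X_i,Y_i,Y_{i-1})$ has the law of $(X,Y,\hat Y)$ unless $i$ is a reset. Each reset adds at most $\Delta$ to the expected total distortion, so
\begin{equation}
\E\,\db(X^n,Y^n)\le D+\Delta\lceil n/k\rceil/n. \label{eq:dist}
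\end{equation}

Next, $p(y^n|x^n)$ is a product with a factor $\pi(y_i)$ at each reset and a factor $W(y_i|x_i,y_{i-1})$ at each other time. Averaging over the i.i.d.\ source turns each $W$ into $V$. Therefore
\[
\imath_n=\sum_{\substack{i\le n\\ i\text{ not a reset}}}\log\frac{W(Y_i|X_i,Y_{i-1})}{V(Y_i|Y_{i-1})}.
\]
Each summand has mean $R\le H(X)<\infty$. The blocks between resets are i.i.d., so the summands at any one of the $k-1$ remaining positions in a block are i.i.d. By the weak law of large numbers,
\begin{equation}
\imath_n/n\to(1-1/k)R\quad\text{in probability}. \label{eq:lln}
\end{equation}

Let $D_n$ be the infimum of the expected distortion over codes of length $n$ and rate $R$. If $R>0$, apply Lemma~\ref{lem} with $M=2^{\lfloor nR\rfloor}$ and $\gamma=n(1-\frac1{2k})R$, and encode $X^n$ by its best codeword. Then $\Prb[\imath_n>\gamma]\to0$ by \eqref{eq:lln}, while $2^\gamma/M\le2^{1-nR/(2k)}\to0$. If $R=0$, then $I(X^n;Y^n)=\E\,\imath_n=0$, so $Y^n$ is independent of $X^n$ and some single word does as well as $Y^n$. In both cases \eqref{eq:dist} gives
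\[
\limsup_{n\to\infty}D_n\le D+\Delta/k .
\]
The left side does not depend on $k$, so it is at most $D$. Codes within $1/n$ of $D_n$ satisfy \eqref{eq:ach}.
\end{proof}

\subsection{Convexity over $D$}

\begin{definition}
Let $\RI(D)$ be the infimum of the rates given by Theorem~\ref{thm:ach}. Let $\RII(D)$ be the infimum of $I(X;Y)$ over pairs with $X\sim p_X$ and $\E\,d(X,Y,Y')\le D$, where $Y'$ has the law of $Y$ and is independent of $(X,Y)$. Let $D_{\min}$ be the infimum of $\E\,d(X,Y,Y')$ over all pairs with $X\sim p_X$. Finally, let $\RIIc:\mathbb R\to[0,\infty]$ be the largest convex function below $\RII$.
\end{definition}

The function $\RII$ is what Theorem~\ref{thm:ach} gives when $W$ ignores $\hat y$, so $\RI\le\RII$. To pass to the envelope, \cite{AGE} proves by time sharing that $R(D)$ is convex. This is unnecessary, because $\RI$ is itself convex.

\begin{proposition}\label{prop}
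$\RI(D)$ is the infimum of $I(X;Y,\hat Y)$ over laws $P$ of $(X,Y,\hat Y)$ satisfying the linear constraints
\begin{equation}
P_{X,\hat Y}=p_X\times P_{\hat Y},\quad P_Y=P_{\hat Y},\quad \E\,d(X,Y,\hat Y)\le D. \label{eq:lin}
\end{equation}
In particular, $\RI$ is convex.
\end{proposition}

\begin{proof}
See Appendix~\ref{apx:prop}.
\end{proof}

Thus $\RI$ is a convex function below $\RII$, and Theorem~\ref{thm:ach} gives, for every $D$,
\begin{equation}
R(D)\le\RI(D)\le\RIIc(D). \label{eq:upper}
\end{equation}

\section{Outer Bounds}
\label{sec:outer}

Following \cite{AGE}, measure the influence of the previous symbol by
\[
\dd=\sup_{x,y,z,t}\,\bigl[d(x,y,z)-d(x,y,t)\bigr],
\]
and let $\RO(D)$ be the infimum of $I(X;Y,\hat Y)$ over all triples with $X\sim p_X$ and $\E\,d(X,Y,\hat Y)\le D$.

\begin{theorem}[{\cite[Thm.~3]{AGE}}]\label{thm:outer}
Assume that $\mathcal Y$ is finite or that $D>D_{\min}-\dd$. If a sequence of channels $P_{Y^n|X^n}$ satisfies \eqref{eq:ach} and $I(X^n;Y^n)\le nR$, as holds for rate-$R$ codes achieving distortion $D$, then $R\ge\RIIc(D+\dd)$. Consequently,
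\begin{equation}
\RIIc(D+\dd)\le R(D)\le\RIIc(D). \label{eq:sandwich}
\end{equation}
When $\mathcal Y$ is finite, we have more precisely
\begin{equation}
R\ge\RO(D)\ge\RII(D+\dd). \label{eq:sharp}
\end{equation}
\end{theorem}

\begin{proof}
See Appendix~\ref{apx:outer}.
\end{proof}

\begin{remark}
The statement in \cite{AGE} is for $D\ge D_{\min}-\dd$, with definitions written as maxima and minima and no explicit assumption on the alphabets. Theorem~\ref{thm:outer} covers that whole range when $\mathcal Y$ is finite. When $\mathcal Y$ is infinite it omits only the endpoint, where the claim can be false (Example~\ref{ex:endpoint}).
\end{remark}

\begin{remark}
The bound $R\ge\RO(D)$ is the relaxation bound of \cite[Sec.~IV-B]{AGE}. By \eqref{eq:sharp}, for finite $\mathcal Y$ it is never weaker than the envelope bound, and the envelope bound remains valid with the envelope removed.
\end{remark}

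\section{Examples}
\label{sec:ex}

In both examples, $X$ is uniform on $\{0,1\}$. The first shows what the resets repair.

\begin{example}\label{ex:reducible}
Let $\mathcal Y=\{0,1,*\}$. Put $Y=*$ if $\hat Y=*$, and $Y=X$ otherwise. The law $\pi=(\frac14,\frac14,\frac12)$ is stationary, and $I(X;Y|\hat Y)=\frac12$. Without resets, the chain either outputs $*$ forever or copies the source forever, so $\imath_n/n$ equals $0$ or $1$, each with probability $\frac12$. Its limit superior in probability is $1$, and Han's formula applied to this chain certifies only rate $1$. With resets, the choice is made afresh in each block, and Theorem~\ref{thm:ach} delivers rate $\frac12$.
\end{example}

\begin{example}\label{ex:endpoint}
Let $\mathcal Y=\{0,1,2,\dots\}$. Let $d(x,y,\hat y)$ be the Hamming distortion between $x$ and $y$ for $y\le1$, and $1/y$ for $y\ge2$. Then $\dd=D_{\min}=0$. Also $\RII(0)=1$ and $\RII(D)=0$ for $D>0$, so $\RII$ is convex and $\RIIc(0)=1$. Yet the single codeword $(n,\dots,n)$ has distortion $1/n$ for $n\ge2$, so $R(0)=0$. The lower bound in \eqref{eq:sandwich} therefore fails at the endpoint.
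\end{example}

\appendix

\subsection{Proof of Proposition~\ref{prop}}
\label{apx:prop}

Every triple $(X,Y,\hat Y)$ in Theorem~\ref{thm:ach} satisfies \eqref{eq:lin}. Conversely, given $P$ satisfying \eqref{eq:lin}, take $W=P_{Y|X,\hat Y}$, defined arbitrarily on null pairs. Then
\[
P(x,y,\hat y)=P_Y(\hat y)\,p_X(x)\,W(y|x,\hat y).
\]
Summing over $\hat y$ shows that $\pi_{X,Y}=P_{X,Y}$ is stationary, so $P$ arises in Theorem~\ref{thm:ach}. The objectives agree, since $I(X;Y|\hat Y)=I(X;Y,\hat Y)$ when $X$ and $\hat Y$ are independent.

As $p_X$ is fixed, \eqref{eq:lin} is linear in $(P,D)$ and $I(X;Y,\hat Y)$ is convex in $P$. The infimum is therefore convex in $D$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:outer}}
\label{apx:outer}

Let $T$ be uniform on $\{1,\dots,n\}$ and independent of $(X^n,Y^n)$. Set $(X,Y,\hat Y)=(X_T,Y_T,Y_{T-1})$, with $Y_0=y_0$. Then $X\sim p_X$ and $\E\,d(X,Y,\hat Y)=\E\,\db(X^n,Y^n)$. By data processing and the independence of the source symbols,
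\begin{align*}
I(X;Y,\hat Y)&\le I(X_T;Y^n,T)=\frac1n\sum_{i=1}^nI(X_i;Y^n)\\
&\le\frac1nI(X^n;Y^n)\le R.
\end{align*}
Taking $n$ large gives $R\ge\RO(D+\epsilon)$ for every $\epsilon>0$.

In any triple, replacing $\hat Y$ by an independent copy of $Y$ raises the distortion by at most $\dd$, and $I(X;Y)\le I(X;Y,\hat Y)$. Hence $\RO(D')\ge\RII(D'+\dd)\ge\RIIc(D'+\dd)$ for every $D'$.

It remains to remove $\epsilon$. If $\mathcal Y$ is finite, the channels from $\mathcal X$ to $\mathcal Y^2$ form a compact set under pointwise convergence. On this set the expected distortion is continuous and the mutual information is lower semicontinuous. A limit point of the triples above thus gives $R\ge\RO(D)$, which proves \eqref{eq:sharp} and $R\ge\RIIc(D+\dd)$. If instead $D+\dd>D_{\min}$, note that $\RIIc$ is convex and at most $H(X)$ on $(D_{\min},\infty)$, hence continuous there. Letting $\epsilon\to0$ in $R\ge\RIIc(D+\dd+\epsilon)$ gives the same bound.

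The upper bound in \eqref{eq:sandwich} is \eqref{eq:upper}. \hfill$\square$

\end{document}
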